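# A WILKS PHENOMENON FOR CRITERION-BASED CONFIDENCE REGIONS UNDER CUBE ROOT ASYMPTOTICS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a $p$-dimensional parameter be estimated from $n$ observations by maximising a discontinuous criterion. Lee and Yang build confidence regions for a $d$-dimensional subvector from the drop in the profiled criterion. Since its limit law is intractable, they calibrate this pivot by the $m$ out of $n$ bootstrap. We ask whether the pivot has a Wilks theorem. We consider locally isotropic cube root criteria, which include maximum score and modal regression with Gaussian covariates, and let $p\to\infty$, $p/n\to0$ and $d/p\to\delta\in(0,1]$. The pivot then behaves like a multiple of a chi-squared variable on $f_\delta d$ degrees of freedom. The factor $f_\delta$ is explicit and depends only on $\delta$, with $f_1=27(3+2\sqrt6)/20$. The proof rests on a closed formula for the distance between estimators computed from overlapping samples. We deduce that the bootstrap region is asymptotically exact if $p^6\le m\le n/p^4$. When $d=p$ and $p^6\le m\le n$, it is asymptotically exact if and only if $m=o(np^{-3/4})$, and an explicit adjustment weakens this requirement to $m=o(n)$.

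*MSC2020 subject classifications.* 62G15, 62G09, 60F05, 82D30.

*Key words and phrases.* Cube root asymptotics, disorder chaos, $m$ out of $n$ bootstrap, pivot, Wilks phenomenon.

## 1. Introduction

Let $\mathcal X_n=(X_1,\dots,X_n)$ be a random sample from $F$, and let $\xi_F=(\theta_F,\psi_F)\in\mathbb R^d\times\mathbb R^{p-d}$ maximise $\mathbb E_F[b_\xi(X_1)]$. Write $\hat B_n(\xi)=n^{-1}\sum_ib_\xi(X_i)$. Lee and Yang [15] obtain confidence regions for $\theta_F$ from the amount by which the maximum of $\hat B_n$ falls when $\theta$ is held fixed. For a regular likelihood this is the log-likelihood ratio, and Wilks' theorem says that its null law is determined by counting parameters. Our question is whether any such statement survives under cube root asymptotics [13].

For fixed $p$, the limit in [15] is a difference of two suprema of a drifted Gaussian process. An analytic description is available for $p=1$ [11]. For growing $p$, Wilks-type results are known for smooth likelihoods [9, 17, 18]. For nonsmooth criteria, [1] prove concentration inequalities for the pivot and [7] couple suprema of empirical processes with Gaussian suprema, but neither identifies a limit distribution. Convergence rates of the maximum score estimator in growing dimension are given by [16], who leave inference open. Sample splitting yields valid, generally conservative, regions in any dimension [19]. The behaviour of the bootstrap region of [15] for growing $p$ is left open in that paper.

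We determine the fluctuations of the pivot for locally isotropic criteria, throughout the range $1\ll p\ll n$, when $d$ is comparable with $p$. The link with spin glasses is known: a Gaussian field with isotropic increments restricts to a spherical mixed spin model on each sphere [10, 14]. The leading order of the pivot accordingly follows from the ground state formula of Chen and Sen [5], and we derive it only as a preliminary. A confidence level depends on the next order, which requires control of two correlated maximisation problems.

Chen and Sen obtain such control, known as disorder chaos, together with a central limit theorem. They do so for Gaussian models with smooth, even covariance, and ask about more general models. Our covariance contains all odd powers and is singular on the diagonal, and our data are not Gaussian. We instead compare weakly correlated problems with problems that share only a linear term, and reach stronger correlations by analytic continuation. The use of power series in the correlation parameter goes back to [4, 8].

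Section 2 describes the regions. Section 3 states the Wilks theorem and the formula for overlapping samples. Section 4 gives the limiting coverage of the bootstrap, Section 5 treats two examples, and Section 6 concludes. Proofs are in the Appendix.

## 2. Method

The parameter space is $\mathbb R^p$, and there is no plug-in nuisance parameter. The model, including $p$ and $d$, may change with $n$. Let $\hat\xi_n=(\hat\theta_n,\hat\psi_n)$ maximise $\hat B_n$. At the cube root rate, the pivot of [15] is
$$
\Pi_n(\theta)=n^{2/3}\Big\{\sup_\xi\hat B_n(\xi)-\sup_\psi\hat B_n(\theta,\psi)\Big\}.
$$
Define $\Pi_n^*(\theta)$ in the same way from $m$ draws with replacement from $\mathcal X_n$, with $m^{2/3}$ in place of $n^{2/3}$. Let $\hat G_n$ be the distribution function of $\Pi_n^*(\hat\theta_n)$ given $\mathcal X_n$. For fixed $\alpha\in(0,1)$, their region is
$$
\mathcal R_{n,1-\alpha}=\{\theta:\Pi_n(\theta)\le\hat G_n^{-1}(1-\alpha)\}.
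$$
When $d=p$ we also consider
$$
\mathcal R^{\rm adj}_{n,1-\alpha}=\{\theta:\Pi_n(\theta)\le\hat G_n^{-1}(1-\alpha)/A_n\},\qquad A_n=(1+m/n)^{2/3}-(m/n)^{2/3}.
$$

**Remark 2.1.** The first term of $A_n$ accounts for the sampling noise that a resample inherits from $\mathcal X_n$. The second accounts for $\hat\xi_n$ having been fitted to that noise. The adjusted region is still a level set of the criterion, and so is transformation equivariant.

## 3. Theory

Put $g_s=b_{\xi_F+s}-b_{\xi_F}$, assumed jointly measurable in $s$ and the observation, and write $Pg=\mathbb E_F[g(X_1)]$. Let $|\cdot|$ be a norm on $\mathbb R^p$ derived from an inner product $\langle\cdot,\cdot\rangle$, which may depend on the model. We assume, for positive constants $a,v,C$ not depending on $n$:

- **(C1)** each $g_s$ takes values in $\{-1,0,1\}$, and for every probability measure $Q$ and $\epsilon\in(0,1]$ the class $\{g_s\}$ has $L_2(Q)$ covering number at most $(C/\epsilon)^{Cp}$;
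- **(C2)** $Pg_s\le-C^{-1}\min(|s|^2,1)$ and $P(g_s-g_{s'})^2\le C|s-s'|$ for all $s,s'$;
- **(C3)** whenever $|s|,|s'|\le r\le1$,
$$
\big|Pg_s+a|s|^2\big|\le Cr^{1/3}|s|^2,\qquad\big|P(g_s-g_{s'})^2-v|s-s'|\big|\le Cr^{1/3}|s-s'|;
$$
- **(C4)** $p\to\infty$, $p/n\to0$ and $d/p\to\delta\in(0,1]$.

Condition (C1) holds for differences of indicators from a class of VC dimension $O(p)$, and (C2) is used for localisation. Condition (C3) is a version of (G1) and (G2) in [15] that is uniform in $p$. Its substantive content is that one norm governs both the drift and the noise.

Define
$$
\kappa=(v^2/a)^{1/3},\qquad\rho_n=\Big(\frac{vp}{a^2n}\Big)^{1/3},\qquad W(t)=\sin\Big(\frac\pi3-\frac{\arcsin t}3\Big).
$$
For $t\in[0,1]$, $W(t)$ is the largest root of $3W-4W^3=t$. Set
$$
\gamma=(1-\delta)^{1/3},\qquad\lambda=\{(1+\gamma^2)/2\}^{1/2},\qquad\tau=(\gamma/\lambda)^3,
$$
$$
\sigma_\delta^2=\frac{3\lambda}4\Big\{W(\tau)+\frac1{4W(\tau)}\Big\}-\frac38(1+\gamma).
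$$
This is positive, because $W+1/(4W)\ge1$ and $\lambda>(1+\gamma)/2$. In particular, $\sigma_1^2=(2\sqrt6-3)/8$.

**Theorem 3.1.** *Assume (C1)–(C4), and let $\mu_n$ be a median of $\Pi_n(\theta_F)$.*

*(i) We have $\mu_n\sim\frac98(1-\gamma^2)\kappa p^{2/3}$, and*
$$
\frac{\Pi_n(\theta_F)-\mu_n}{\kappa p^{1/6}}\to N(0,\sigma_\delta^2)\quad\text{in distribution}.
$$

*(ii) If also $p^6\le n$, then $\mu_n$ may be replaced in (i) by $\kappa p^{2/3}M_{p,d}$, where $M_{p,d}$, defined in (A.6), depends only on $p$ and $d$.*

Dividing by $\mu_n$ removes $\kappa$. Normal approximation to the chi-squared distribution then gives the following.

**Corollary 3.1.** *Assume (C1)–(C4), and put $f_\delta=81(1-\gamma^2)^2/(32\delta\sigma_\delta^2)$. Then*
$$
\sup_x\Big|{\rm pr}\{\Pi_n(\theta_F)\le x\mu_n\}-{\rm pr}\{\chi^2_{f_\delta d}\le xf_\delta d\}\Big|\to0.
$$

**Remark 3.1.** This is a Wilks phenomenon in the sense of [9]: apart from a scale factor, the approximating law depends only on the dimensions. A regular likelihood has one degree of freedom per parameter of interest. Here $f_1=27(3+2\sqrt6)/20\approx10.66$ and $f_{1/2}\approx14.3$. Unlike in the regular case, the number of profiled parameters matters.

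The variance comes from our second result. Let $E_1=\mathbb R^p$ and $E_2=\{0\}\times\mathbb R^{p-d}$. Let $\hat s_l$ maximise $\sum_ig_s(X_i)$ over $s\in E_l$, so that $\hat s_1$ and $\hat s_2$ are the errors of the unrestricted and restricted estimators. Any measurable rule may be used that is symmetric in the observations and returns a maximiser with probability tending to one.

**Theorem 3.2.** *Assume (C1)–(C4). Compute $\hat s'_l$ by the same rule from a second sample, obtained by keeping $j$ of the $n$ observations and replacing the rest with independent copies. If $j/n\to t\in[0,1)$ and $k\le l$, then $|\hat s_k-\hat s'_l|/\rho_n\to\Delta_{kl}(t)$ in probability, where*
$$
\Delta_{11}(t)=W(t),\qquad\Delta_{22}(t)=\gamma W(t),\qquad\Delta_{12}(t)=\lambda W(\tau t).
$$

**Remark 3.2.** As $t\uparrow1$, $W(t)$ tends to $1/2$ rather than zero. Replacing any fixed fraction of the data, however small, therefore moves the estimator by an amount comparable with its entire error. We show in the Appendix that
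$$
\sigma_\delta^2=\int_0^1\big\{\Delta_{12}(t)-\tfrac12\Delta_{11}(t)-\tfrac12\Delta_{22}(t)\big\}\,dt.\tag{3.1}
$$

## 4. Coverage of the bootstrap regions

Let $\Phi$ be the standard normal distribution function, and put $z=\Phi^{-1}(1-\alpha)$.

**Theorem 4.1.** *Assume (C1)–(C4) and $p^6\le m\le n$.*

*(i) If $m\le n/p^4$, then ${\rm pr}(\theta_F\in\mathcal R_{n,1-\alpha})\to1-\alpha$.*

*(ii) If $d=p$ and $p^{1/2}(m/n)^{2/3}\to x\in[0,\infty]$, then*
$$
{\rm pr}(\theta_F\in\mathcal R_{n,1-\alpha})\to\Phi\Big(z-\frac{9x}{8\sigma_1}\Big).
$$

*(iii) If $d=p$ and $m=o(n)$, then ${\rm pr}(\theta_F\in\mathcal R^{\rm adj}_{n,1-\alpha})\to1-\alpha$.*

**Remark 4.1.** Part (i) extends the validity result of [15] to growing dimension, for the present class of criteria. Part (ii) shows that their condition $m=o(n)$ no longer suffices. By a subsequence argument, when $d=p$ and $p^6\le m\le n$, the region is asymptotically exact if and only if $m=o(np^{-3/4})$. At nominal level $0.95$, the limiting coverage is about $0.86$, $0.69$ and $0.25$ for $x=1/4$, $1/2$ and $1$.

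## 5. Examples

In both examples the error $U$ is independent of the covariate vector $Z$, and has a fixed distribution function $F_U$ with density $f_U$.

### 5.1. Maximum score estimation

Let $Y=Z^\top(\xi_F,1)+U$ with $Z\sim N(0,I_{p+1})$, the scale being fixed through the last coefficient. Take $b_\xi(y,z)={\rm sgn}(y)\mathbf 1\{z^\top(\xi,1)\ge0\}$. Writing $\|\cdot\|$ for the standard norm, assume:

- **(MS)** $F_U(0)=1/2$, $f_U$ is Lipschitz near $0$, $f_U(0)>0$, and $c=\|(\xi_F,1)\|$ does not depend on $n$.

**Corollary 5.1.** *Under (MS) and (C4), the results of Sections 3 and 4 apply with $|s|^2=\|s\|^2/c^2-(\xi_F^\top s)^2/c^4$, $a=cf_U(0)/\sqrt{2\pi}$ and $v=1/\pi$.*

### 5.2. Modal regression

Let $Y=Z^\top\xi_F+U$ with $Z\sim N(0,\Sigma_Z)$, where $\Sigma_Z$ is any nonsingular matrix. Take $b_\xi(y,z)=\mathbf 1\{|y-z^\top\xi|\le\eta\}$ for a fixed $\eta>0$. This is the least quantile of squares criterion of [15] with known half-width. Assume:

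- **(MR)** $f_U$ is symmetric, nonincreasing on $[0,\infty)$, has two bounded derivatives, and $f_U'(\eta)<0$.

**Corollary 5.2.** *Under (MR) and (C4), the results of Sections 3 and 4 apply with $|s|^2=s^\top\Sigma_Zs$, $a=|f_U'(\eta)|$ and $v=(8/\pi)^{1/2}f_U(\eta)$.*

## 6. Conclusion

For locally isotropic cube root criteria, growing dimension simplifies the law of the criterion-based pivot. Its relative fluctuations are Gaussian, with an explicit variance determined by $p$ and $d$, and this makes the coverage of the bootstrap computable.

The results have limits. We have not treated anisotropic designs, estimated plug-in parameters, or $d=o(p)$. The centring $\mu_n$ is explicit only to first order, so Corollary 3.1 does not by itself give a critical value. We do not claim that the restrictions $m\ge p^6$ and $m\le n/p^4$ are sharp.

## APPENDIX: PROOFS

### A.1. Tools

Constants $C$ do not depend on $n$, and "whp" means with probability tending to one.

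Let $\mathbb B$ be Lévy's Brownian motion, the centred Gaussian field with $\mathbb B(0)=0$ and $\mathbb E\{\mathbb B(s)-\mathbb B(s')\}^2=|s-s'|$. Put $H=p^{-1/2}\mathbb B$. Let $H^t$ be a jointly Gaussian copy of $H$ whose cross-covariance with $H$ is $t$ times the covariance of $H$. Over bounded sets, suprema of such fields plus deterministic functions have variance $O(1/p)$. We refer to this as *concentration*.

We use four further results.

(a) If a centred Gaussian field $G$ on a ball of radius $r$ in $\mathbb R^p$ satisfies $\mathbb E(G_s-G_{s'})^2\le C|s-s'|$, Dudley's bound [20] gives
$$
\mathbb E\sup_{|s-s'|\le\epsilon r}|G_s-G_{s'}|\le C\{pr\epsilon\log(e/\epsilon)\}^{1/2},\qquad0<\epsilon\le1.\tag{A.1}
$$

(b) For two Gaussian vectors in $\mathbb R^J$ with equal means, larger increment variances give a larger expected maximum (Sudakov–Fernique). If the increment variances differ by at most $\epsilon$, the expected maxima differ by at most $(\epsilon\log J)^{1/2}$ [3].

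(c) For a uniformly bounded class with covering numbers as in (C1) and $Pf^2\le u^2\le C$, Corollary 5.1 of [6] gives
$$
\mathbb E\sup_f\Big|\sum_{i\le I}\{f(X_i)-Pf\}\Big|\le C\{Ipu^2\log(C/u)\}^{1/2}+Cp\log(C/u).\tag{A.2}
$$

(d) Let $\zeta_0$ be a nonzero polynomial with nonnegative coefficients and no constant or linear term. Consider a centred Gaussian field on the unit sphere of $\mathbb R^k$ with covariance $\{\ell q+\zeta_0(q)\}/k$ at inner product $q$, where $\ell\ge0$. As $k\to\infty$, its expected maximum tends to
$$
\inf_\phi\frac12\Big\{\ell\phi(0)+\int_0^1(\zeta_0''\phi+1/\phi)\Big\},\tag{A.3}
$$
where $\phi$ ranges over continuous, positive, nonincreasing, concave functions on $[0,1]$. This is Theorem 1 of [5], with $\phi(q)=L-\int_0^q\alpha$ in their notation. By rotation invariance, our random linear term is equivalent to their fixed external field.

### A.2. The Gaussian field

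Put $\gamma_1=1$ and $\gamma_2=\gamma$, so that $\dim E_l/p\to\gamma_l^3$. Let $r_l=\gamma_l(3/8)^{1/2}$, and let $\mathbb S_l$ be the sphere of radius $r_l$ in $E_l$.

On the unit sphere, $\mathbb B$ has covariance
$$
\zeta(q)=1-\{(1-q)/2\}^{1/2}=\sum_{j\ge0}c_jq^j,\qquad c_j>0,\quad c_1=2^{-3/2}.
$$
If $\gamma_l>0$, scaling therefore gives the representation $H(s)=\langle h,s\rangle+R(s)$ on $\mathbb S_l$. Here $R$ is a rotation invariant Gaussian field. The vector $h$ is independent of $R$, and has independent $N(0,\ell_l/p)$ coordinates in $E_l$, with $\ell_l=c_1/r_l$.

**Lemma A.1.** *Let $\mathcal E=(27/2)^{1/4}$.*

*(i) For $r\ge0$, $\mathbb E\max\{H(s):s\in E_l,|s|=r\}\to\mathcal E\gamma_l^{3/2}r^{1/2}$, an empty sphere being ignored. At $r=r_l$ the limit is $4r_l^2$.*

*(ii) Suppose $\gamma_l>0$, and replace $\ell_l$ by any $\ell\ge0$ in the law of $h$. Then*
$$
\limsup\mathbb E\max_{\mathbb S_l}\{\langle h,s\rangle+R(s)\}\le4r_l^2+\gamma_l^3(\ell-\ell_l)/4.
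$$

*Proof.* If $\gamma_l=0$, apply (A.1) within $E_l$. Otherwise let $k=\dim E_l$ and consider $k^{-1/2}\mathbb B$ on the unit sphere, with $c_1$ replaced by $\bar\ell$.

The term $c_0$ does not affect the expected maximum. The terms with $j>J$ form a field with increment variances at most $k^{-1}\min(|s-s'|,4\sum_{j>J}c_j)$. By Dudley's bound, its expected maximum tends to zero as $J\to\infty$, uniformly in $k$. It thus suffices to bound (A.3) for $\zeta_0=\sum_{2\le j\le J}c_jq^j$ and let $J\to\infty$.

We have $\zeta''(q)=2^{-5/2}(1-q)^{-3/2}$, and $q_0=2/3$ solves $\zeta'(q_0)=q_0\zeta''(q_0)$. The function $\phi_*(q)=\zeta''(q\vee q_0)^{-1/2}$ is nonincreasing and concave, with
$$
\phi_*(0)=2^{5/4}3^{-3/4},\qquad\int_0^11/\phi_*=\mathcal E.
$$
Insert $\phi_*+\epsilon$ in (A.3), let $\epsilon\downarrow0$ and use $\zeta_0''\le\zeta''$. This gives the upper bound $\mathcal E+\phi_*(0)(\bar\ell-c_1)/2$.

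For the lower bound at $\bar\ell=c_1$, note that $c_1=\int_0^1\{\zeta''(q_0)-\zeta''\}_+$ and $\phi(0)\ge\phi$. Hence (A.3) is at least
$$
\int_0^1\big[\zeta_0''+\{\zeta''(q_0)-\zeta''\}_+\big]^{1/2},
$$
which increases to $\mathcal E$ as $J\to\infty$.

To return to $H$ on radius $r$, multiply by $(rk/p)^{1/2}$ and set $\bar\ell=r\ell$. The stated constants follow from $r_l^{3/2}=\gamma_l^{3/2}\mathcal E/4$ and $\mathcal E\phi_*(0)=2$. ∎

The function $r\mapsto\mathcal E\gamma_l^{3/2}r^{1/2}-r^2$ has its unique maximum at $r_l$, with value $3r_l^2=9\gamma_l^2/8$.

**Lemma A.2.** *Let $\gamma_l>0$, $0<\epsilon<1$ and $S_\epsilon=\{s\in\mathbb S_l:\langle h,s\rangle+R(s)\ge4r_l^2-\epsilon\}$. The following hold with constants not depending on $\epsilon$.*

*(i) Whp, $S_\epsilon$ contains an $\epsilon^{1/4}$-net of itself with at most $\exp(Cp\epsilon^{1/2})$ points.*

*(ii) Let $\mathcal Y\subset\mathbb R^p$ be a random set with $(h,\mathcal Y)$ independent of $R$. Suppose that whp it has at most $\exp(Cp\epsilon^{1/2})$ points, each of norm at most $C$. Then whp*
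$$
|\langle s-h/2,y\rangle|\le C'\epsilon^{1/4}\quad\text{for all }s\in S_\epsilon,\ y\in\mathcal Y.
$$

*Proof.* Let $h^\circ$ be independent of $(h,R)$, with independent $N(0,1/p)$ coordinates in $E_l$. Apply Lemma A.1(ii) and concentration to $h+\epsilon^{1/2}h^\circ$. Restricting the maximum to $S_\epsilon$ gives
$$
\epsilon^{1/2}\,\mathbb E\Big[\sup_{S_\epsilon}\langle h^\circ,s\rangle\,\Big|\,h,R\Big]\le5\epsilon/4+o_p(1).
$$
Sudakov's minoration [20] now yields (i).

Next apply Lemma A.1(ii) to $(1+x)h$. Uniformly over $s\in S_\epsilon$,
$$
x\langle h,s\rangle\le\epsilon+\gamma_l^3\ell_l(x/2+x^2/4)+o_p(1).
$$
Since $|h|^2\to\gamma_l^3\ell_l$ in probability, the choices $x=\pm\epsilon^{1/2}$ show that whp $\langle h,s\rangle/|h|^2=1/2+O(\epsilon^{1/2})$ on $S_\epsilon$.

Let $O$ be uniformly distributed over the orthogonal maps of $E_l$ that fix $h$, independently of everything else given $h$. Replacing $R$ by $R\circ O^{-1}$ preserves the joint law of $(h,\mathcal Y,R)$ and replaces $S_\epsilon$ by $OS_\epsilon$. For fixed bounded $s$ and $y$, concentration on the sphere gives
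$$
{\rm pr}\Big\{\big|\langle Os,y\rangle-\langle s,h\rangle\langle h,y\rangle/|h|^2\big|>x\,\Big|\,h\Big\}\le2e^{-px^2/C}.
$$
Take $x$ to be a large multiple of $\epsilon^{1/4}$. A union bound over $\mathcal Y$ and the net in (i) proves (ii). ∎

**Lemma A.3.** *Let $k\le l$ and $\gamma_l>0$. There is $t_0>0$ such that, for $0\le t\le t_0$ and $\epsilon>0$,*
$$
\limsup\mathbb E\max\big\{H(s)+H^t(s'):s\in\mathbb S_k,\ s'\in\mathbb S_l,\ \big||s-s'|-\Delta_{kl}(t)\big|\ge\epsilon\big\}<4r_k^2+4r_l^2.
$$

*Proof.* It suffices to obtain a strict gap under each single constraint $|s-s'|=\Delta$ with $\Delta\ne\Delta_{kl}(t)$. Indeed, rotating $s$ slightly within $E_k$ and using (A.1) extends the gap to nearby $\Delta$. Compactness and concentration then give the result.

*Small distances.* If $k\ne l$, then $\Delta\ge r_1-r_2>0$, and we take $\Delta_0=r_1-r_2$. If $k=l$, $t\le1/2$ and $\Delta\le\Delta_0$, then (A.1) bounds the limiting expected maximum by
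$$
(2+2t)^{1/2}\,4r_k^2+C\{\Delta_0\log(C/\Delta_0)\}^{1/2}.
$$
This is below $8r_k^2$ for a small fixed $\Delta_0>0$. In either case we may now assume $\Delta\ge\Delta_0$.

*Comparison with a shared linear term.* The constraint is equivalent to $\langle s,s'\rangle=u$, where $\Delta^2=r_k^2+r_l^2-2u$. The cross-covariance of the two fields is $t\,\Gamma(\langle s,s'\rangle)/p$, where
$$
\Gamma(q)=\{r_k+r_l-(r_k^2+r_l^2-2q)^{1/2}\}/2.
$$
This function is convex, and $\Gamma'(u)=1/(2\Delta)$.

Construct fields $\langle h,s\rangle+R(s)$ on $\mathbb S_k$ and $\langle h',s'\rangle+R'(s')$ on $\mathbb S_l$, each distributed as $H$, with $R$, $R'$ and $(h,h')$ independent. Give corresponding coordinates of $h$ and $h'$ in $E_l$ the covariance $t/(2\Delta p)$. This is possible for all $\Delta\ge\Delta_0$ if $t_0\le2\Delta_0(\ell_k\ell_l)^{1/2}$.

For two constrained pairs $(s,s')$ and $(y,y')$, convexity gives
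$$
2\Gamma(u)-\Gamma(\langle s,y'\rangle)-\Gamma(\langle y,s'\rangle)\le\Gamma'(u)\{2u-\langle s,y'\rangle-\langle y,s'\rangle\}.
$$
After multiplication by $2t/p$, the two sides are the cross terms in the increment variances of the original and the new sums. The other terms agree. By Sudakov–Fernique, it suffices to find a gap for the new sum.

*The gap.* Let $S_{\epsilon'}$ and $S'_{\epsilon'}$ be the sets of Lemma A.2 for the two new fields. Apply part (ii) to the second field, with $\mathcal Y$ a net of $S_{\epsilon'}$, and to the first field, with $\mathcal Y=\{h'\}$. Whp, every pair in $S_{\epsilon'}\times S'_{\epsilon'}$ satisfies
$$
\langle s,s'\rangle=\langle h,h'\rangle/4+O(\epsilon'^{1/4})=\gamma_l^3t/(8\Delta)+O(\epsilon'^{1/4}).
$$
Suppose that $u\ne\gamma_l^3t/(8\Delta)$, and take $\epsilon'$ small. Then whp no such pair meets the constraint. The constrained maximum is therefore at most $4r_k^2+4r_l^2-\epsilon'+o_p(1)$, and concentration gives a gap in expectation.

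The exceptional case $u=\gamma_l^3t/(8\Delta)$ reads
$$
3(\Delta/\bar\lambda)-4(\Delta/\bar\lambda)^3=t\gamma_l^3/\bar\lambda^3,\qquad\bar\lambda^2=(\gamma_k^2+\gamma_l^2)/2.
$$
For small $t_0$, any solution $\Delta\ge\Delta_0$ must be the largest root, which is $\Delta_{kl}(t)$. ∎

### A.3. Gaussian approximation

Conditions (C1)–(C3) do not involve the sample size, so we may work with any sizes $N$ such that $p/N\to0$. Write $\rho=\rho_N$ and $L=\log(1/\rho)$. Consider deterministic real weights $w_i,w_i'$, $i\le I$, and put $\bar w_i=N(|w_i|+|w_i'|)$. Assume
$$
\sum_{i\le I}(1+\bar w_i^5)\le CN,\qquad\max_i\bar w_i\le\rho^{-1/2}.\tag{A.4}
$$
With $\bar g_s=g_s-Pg_s$, define
$$
Y(s,s')=\sum_i\{w_i\bar g_s(X_i)+w_i'\bar g_{s'}(X_i)\}.
$$
Define $Y^G$ by replacing each process $\bar g_\cdot(X_i)$ with an independent centred Gaussian field of the same covariance.

The next lemma is the Lindeberg argument for soft maxima used in [2, 7], arranged so that no factor $\log N$ appears.

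**Lemma A.4.** *Let $\rho\le r\le1$. Let $\Lambda_1,\Lambda_2$ be bounded functions on nonempty sets $D_1,D_2\subset\{|s|,|s'|\le r\}$. Put*
$$
V=\sup_{D_1}(\Lambda_1+Y)-\sup_{D_2}(\Lambda_2+Y),
$$
*and define $V^G$ likewise. If $\chi$ has bounded derivatives of orders one to three and $\varsigma\ge a\rho^2p^{-1/2}$, then*
$$
\sup_x\Big|\mathbb E\chi\Big(\frac{V-x}\varsigma\Big)-\mathbb E\chi\Big(\frac{V^G-x}\varsigma\Big)\Big|\le C\varsigma^{-1}\rho^2r^{1/3}L^{2/3}.
$$

Taking $D_2=\{(0,0)\}$ covers a single supremum.

*Proof.* Round $s$ and $s'$ to a $\rho^3$-net of logarithmic cardinality at most $CpL$, replacing each $\Lambda_k$ by its supremum over cells. Since $p\asymp N\rho^3$, (C2) and (A.2) give
$$
\mathbb E\sup_{|s-y|\le\rho^3}\sum_i(g_s-g_y)^2(X_i)\le CN\rho^3L.
$$
The differences $g_s-g_y$ are integer valued. Hölder's inequality with exponents $5$ and $5/4$, together with (A.4), therefore bounds the expected rounding error in $Y$ by $C\rho^{12/5}L^{4/5}$. By (A.1), the corresponding error in $Y^G$ is at most $C\rho^3L^{1/2}$. Both are $O(\rho^{7/3})$, which is within the claimed bound.

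Multiply all quantities by $N$, and replace each maximum by a soft maximum $\beta^{-1}\log\sum\exp(\beta\,\cdot)$, where $\beta=\{pL/(Nr)\}^{1/3}$. This costs at most $CpL/\beta$. For large $N$ we have $\beta\max_i\bar w_i\le1$ and $\beta N\varsigma\ge1$.

Now exchange the summands one at a time. Let $y$ be the $i$th summand, in either version, viewed as a vector indexed by the net. Let $\mathsf E_x$ denote averaging over the net under the soft maximum weights when $xy$ is added to the other summands, $0\le x\le1$.

The $j$th derivative of a soft maximum in $x$ is bounded by $C\beta^{j-1}\mathsf E_x|y|^j$ for $j\le3$. The third derivative of the test function is therefore bounded by $C\beta^2(N\varsigma)^{-1}$ times the sum of $\mathsf E_x|y|^3$ over the two soft maxima. By Jensen's inequality,
$$
\mathsf E_x|y|^3\le\mathsf E_0(|y|^3e^{\beta|y|})\,\mathsf E_0e^{\beta|y|}.
$$
Since $y$ is independent of $\mathsf E_0$, the right side has expectation at most
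$$
2\max_j\mathbb E(|y_j|^3e^{2\beta|y_j|})\le C\bar w_i^3r.
$$
Here we used that $y_j$ has variance at most $C\bar w_i^2r$, and is either Gaussian or bounded by $2\bar w_i$.

The first two moments of the two versions match. Taylor's theorem thus bounds the total error by $C(N\varsigma)^{-1}(pL/\beta+\beta^2Nr)$, which has the asserted order. ∎

Now suppose that $w_i\ge0$, $\sum w_i=1$, $N=\lceil1/\sum w_i^2\rceil$ and (A.4) holds. Put
$$
\mathbb Z(s)=(a\rho^2)^{-1}\sum_iw_ig_{\rho s}(X_i).
$$

**Lemma A.5.**

*(i) Let $\mathbb Z'$ be formed from weights $w'$ having the same sum and sum of squares as $w$, with $N\sum w_iw_i'\to t$. For any nonempty sets $D_n\subset\{|s|,|s'|\le K\}$, with $K$ fixed,*
$$
\sup_{D_n}\{\mathbb Z(s)+\mathbb Z'(s')\}-\mathbb E\sup_{D_n}\{H(s)+H^t(s')-|s|^2-|s'|^2\}\to0
$$
*in probability. The analogous statement holds for $\mathbb Z$ alone.*

*(ii) $\lim_{K\to\infty}\limsup_n{\rm pr}\{\sup_{|s|>K}\mathbb Z(s)\ge-1\}=0$.*

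*(iii) In probability, $\sup_{E_l}\mathbb Z\to3r_l^2$, and the norms of all maximisers over $E_l$ tend to $r_l$.*

*(iv) With both suprema taken over $\{s\in E_l:|s|\le1\}$,*
$$
\mathbb E\sup\mathbb Z(s)=\mathbb E\sup\{H(s)-|s|^2\}+O(\rho^{1/3}L^{2/3}).
$$

*Proof.* Since $g_s-g_{s'}$ is integer valued, $|P(g_s-g_{s'})|\le C|s-s'|$. By (C3), on bounded sets the Gaussian counterpart of $\mathbb Z$ has mean $-|s|^2+O(\rho^{1/3})$ and increment variances $p^{-1}|s-s'|\{1+O(\rho^{1/3})\}$. Sudakov–Fernique, applied against $(1\pm C\rho^{1/3})H$, and Lemma A.4 with $\chi(x)=x$ give (iv).

For (i), Lemma A.4 and concentration reduce the problem to comparing two expected Gaussian suprema. By polarisation, their increment variances differ by $o(1/p)$, uniformly. Apply tool (b) on an $\epsilon$-net, control the remainders by (A.1), and let $\epsilon\downarrow0$.

For (ii), Lemma A.4 and (A.1) give, for $\rho\le r\le1$,
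$$
\mathbb E\sup_{|s|\le r}\sum_iw_i\bar g_s(X_i)\le C\rho^{3/2}r^{1/2}+C\rho^2r^{1/3}L^{2/3}\le C\rho^{3/2}r^{1/2}.\tag{A.5}
$$
Symmetrisation and (C1) bound the expected supremum over all $s$ by $C(p/N)^{1/2}$. Apply (C2) and Markov's inequality on dyadic shells between radii $K\rho$ and $1$, and separately outside the unit ball. For large $K$, the probability in (ii) is at most $CK^{-3/2}+o(1)$.

Finally, a finite grid of radii, Lemma A.1(i), (A.1) and concentration identify the limit in the one-process form of (i) on any annulus in $E_l$. It is the maximum of $\mathcal E\gamma_l^{3/2}r^{1/2}-r^2$ over the radii of that annulus. Together with (ii), this proves (iii). ∎

### A.4. Proof of Theorem 3.2

Use equal weights on each sample, so that $N=n$. Divide the maximisers by $\rho$, and redefine them as zero if their norm then exceeds one. Since $r_l<1$, Lemma A.5(iii) shows that whp this changes nothing. The same lemma settles the cases with $\gamma_l=0$, so assume $\gamma_l>0$.

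First let $t\le t_0$. The pair $(\hat s_k,\hat s_l')$ has norms tending to $(r_k,r_l)$, and $\mathbb Z(\hat s_k)+\mathbb Z'(\hat s_l')\to3r_k^2+3r_l^2$. Consider all pairs in $E_k\times E_l$ whose norms are within $\epsilon'$ of $(r_k,r_l)$ and whose distance differs from $\Delta_{kl}(t)$ by at least $\epsilon$. Project them radially onto the two spheres. For small $\epsilon'$, Lemmas A.3 and A.5(i), with (A.1), show that the supremum of $\mathbb Z+\mathbb Z'$ over these pairs is whp below $3r_k^2+3r_l^2$ by a fixed amount. This proves the theorem for $t\le t_0$. Equivalently, in probability,
$$
\langle\hat s_k,\hat s_l'\rangle\to u(t):=\{r_k^2+r_l^2-\Delta_{kl}(t)^2\}/2.
$$

For general $t$, fix $q\in\{1,2\}$ and take the Hoeffding decompositions [12] of the symmetric tensor-valued statistics $\hat s_k^{\otimes q}$ and $\hat s_l^{\otimes q}$. Only components indexed by subsets of the $j$ shared observations contribute, so
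$$
\mathbb E\langle\hat s_k,\hat s_l'\rangle^q=\sum_{i=0}^n\omega_{ni}\binom ji\Big/\binom ni.
$$
The coefficients do not depend on $j$, and $\sum_i|\omega_{ni}|\le1$ by Cauchy–Schwarz.

The binomial ratio is at most $(j/n)^i$, and tends to $t^i$ for each fixed $i$. When $j/n\to t<1$, the expectation therefore equals $Q_n(t)+o(1)$, where $Q_n(t)=\sum_i\omega_{ni}t^i$.

The polynomials $Q_n$ are bounded by one on the complex unit disc, and converge to $u(t)^q$ on $[0,t_0]$. The function $u$ is analytic on the open disc. By Vitali's theorem, $Q_n\to u^q$ throughout it. The first two moments of $\langle\hat s_k,\hat s_l'\rangle$ thus converge to $u(t)$ and $u(t)^2$ for every $t\in[0,1)$, which proves the theorem. ∎

### A.5. Proof of Theorem 3.1

We return to the original scale, with $\rho=\rho_n$. Define
$$
T_l=\max_{s\in E_l,\,|s|\le\rho}\sum_{i=1}^ng_s(X_i),\qquad U_n=\frac{T_1-T_2}{na\rho^2}.
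$$
By Lemma A.5(iii), $\Pi_n(\theta_F)=\kappa p^{2/3}U_n$ whp, and $U_n\to9(1-\gamma^2)/8$ in probability.

Let $s_l$ be a symmetric measurable choice of maximiser in $T_l$. Write $T_l^{(j)}$ and $s_l^{(j)}$ for the corresponding quantities with $X_j$ omitted. Then
$$
T_l-T_l^{(j)}=g_{s_l^{(j)}}(X_j)+e_{lj},\qquad0\le e_{lj}\le g_{s_l}(X_j)-g_{s_l^{(j)}}(X_j)\le2.
$$
By symmetry and (A.5), $\mathbb Eg_{s_l}(X_j)=\mathbb ET_l/n=O(\rho^2)$. By independence and (C3), $\mathbb Eg_{s_l^{(j)}}(X_j)=O(\rho^2)$. Hence $\mathbb Ee_{lj}^2=O(\rho^2)$.

Let $\mathbb E_j$ denote expectation given $X_1,\dots,X_j$. The operator $\mathbb E_j-\mathbb E_{j-1}$ annihilates $T_l^{(j)}$. Orthogonality of martingale differences therefore gives
$$
T_1-T_2-\mathbb E(T_1-T_2)=\sum_{j=1}^nD_j+O_p(n^{1/2}\rho),\qquad D_j=\mathbb E_j\big[\bar g_{s_1^{(j)}}(X_j)-\bar g_{s_2^{(j)}}(X_j)\big].
$$

Let $(y_1,y_2)$ and $(y_1',y_2')$ be conditionally independent copies of $(s_1^{(j)},s_2^{(j)})$ given $X_1,\dots,X_{j-1}$. By (C3) and polarisation, uniformly in $j$,
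$$
\mathbb E_{j-1}D_j^2=\frac v2\,\mathbb E_{j-1}\big[|y_1-y_2'|+|y_2-y_1'|-|y_1-y_1'|-|y_2-y_2'|\big]+o(\rho).
$$
These copies come from two samples of size $n-1$ that share $j-1$ observations, and they are global maximisers whp. Theorem 3.2 and bounded convergence show that $(nv\rho)^{-1}\sum_j\mathbb E_{j-1}D_j^2$ tends in probability to the integral in (3.1).

The substitution $x=3W-4W^3$ gives
$$
\int_0^1W(\tau t)\,dt=\frac34\Big\{W(\tau)+\frac1{4W(\tau)}\Big\},\qquad\int_0^1W(t)\,dt=\frac34,
$$
so that integral equals $\sigma_\delta^2$.

We have $|D_j|\le4$ and $n\rho\to\infty$, so the martingale central limit theorem applies. Since $(na\rho^2)^2=pnv\rho$, it yields
$$
p^{1/2}(U_n-\mathbb EU_n)\to N(0,\sigma_\delta^2).
$$
The limit has a unique median at zero. Hence $\mu_n=\kappa p^{2/3}\{\mathbb EU_n+o(p^{-1/2})\}$, and (i) follows.

For (ii), define
$$
M_{p,d}=\mathbb E\sup_{s\in E_1,\,|s|\le1}\{H(s)-|s|^2\}-\mathbb E\sup_{s\in E_2,\,|s|\le1}\{H(s)-|s|^2\}.\tag{A.6}
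$$
By isotropy this depends only on $p$ and $d$. If $N\ge p^6/C$, then
$$
\rho_N^{1/3}\{\log(1/\rho_N)\}^{2/3}=O\{p^{-5/9}(\log p)^{2/3}\}=o(p^{-1/2}).\tag{A.7}
$$
Lemma A.5(iv) therefore gives $\mathbb EU_n=M_{p,d}+o(p^{-1/2})$. ∎

### A.6. Proof of Theorem 4.1

Write $M=M_{p,d}$, and let $P_m^*$ be the empirical measure of the resample. Let $\nu_i$ be the number of times $X_i$ is drawn. Discard the indices with $\nu_i=0$, and put $w_i=\nu_i/m$ and $N=\lceil1/\sum w_i^2\rceil\le m$.

The sum $\sum\nu_i^2$ equals $m$ plus twice the number of pairs of draws that coincide. These coincidences are pairwise independent, so
$$
m/N=1+m/n+O_p(n^{-1/2}+m^{-1}).\tag{A.8}
$$
Also $\mathbb E\sum\nu_i^5\le Cm$ and ${\rm pr}(\max_i\nu_i\ge j)\le m/j!$. Thus (A.4) holds, for $w'=0$ or $w'=-w$, with probability arbitrarily close to one if its constant is large.

*The resampled pivot at the true parameter.* Define
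$$
U^*=\frac{\sup_{E_1}P_m^*g_s-\sup_{E_2}P_m^*g_s}{a\rho_N^2},\qquad\text{so that}\qquad\frac{\Pi_n^*(\theta_F)}{\kappa p^{2/3}}=(m/N)^{2/3}U^*.
$$
Condition on weights satisfying (A.4). By Lemma A.5(iii), both suprema may whp be restricted to $|s|\le\rho_N$. Their Gaussian counterparts are those of an equally weighted sample of size $N$, up to a factor $1+O(1/N)$ in the noise. Apply Lemma A.4 to both samples, with $\varsigma=a\rho_N^2p^{-1/2}$. By (A.7) and the proof of Theorem 3.1,
$$
p^{1/2}(U^*-M)\to N(0,\sigma_\delta^2).\tag{A.9}
$$

If $m=o(n)$, then (A.9) also holds conditionally on $\mathcal X_n$, in probability. To see this, fix the partition of the $m$ draws into groups of equal indices. Given the data and this partition, the expectation of a bounded function of $p^{1/2}(U^*-M)$ is a U-statistic of degree at most $m$ with bounded kernel. Its variance is $O(m/n)$ [12]. Now average over partitions.

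*Evaluation at the estimator.* Put $\hat s=\hat\xi_n-\xi_F$, so that $|\hat s|\le\rho_n$ whp. By (A.2), the sample mean of $g_{\hat s}^2$ is $O_p(\rho_n)$. A conditional variance calculation gives
$$
P_m^*g_{\hat s}=n^{-1}\sum_ig_{\hat s}(X_i)+O_p\{(\rho_n/m)^{1/2}\}.\tag{A.10}
$$

*Proof of (i).* The statistic $\Pi_n^*(\hat\theta_n)$ uses the supremum over $\hat s+E_2$ in place of that over $E_2$. By (A.10), $P_m^*g_{\hat s}=o_p(\rho_N^2)$. Lemma A.5(ii) therefore confines both suprema to $|s|\le K\rho_N$, with probability arbitrarily close to one for large $K$. Their difference is then at most
$$
\sup\big\{|P_m^*(g_s-g_{s'})|:|s|,|s'|\le(K+1)\rho_N,\ |s-s'|\le\rho_n\big\}.
$$
We have $\rho_n/\rho_N\le p^{-4/3}$. Use (C3) for the mean, and Lemma A.4 with $w'=-w$, followed by (A.1), for the centred part. With (A.7), these bound the last display by
$$
\rho_N^2\,O_p\{p^{-2/3}(\log p)^{1/2}\}+o_p(\rho_N^2p^{-1/2})=o_p(\rho_N^2p^{-1/2}).
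$$
By (A.8) and (A.9),
$$
\hat G_n^{-1}(1-\alpha)=\kappa p^{2/3}\{M+p^{-1/2}\sigma_\delta z+o_p(p^{-1/2})\}.
$$
Theorem 3.1(ii) completes the proof of (i).

*Proof of (ii) and (iii).* When $d=p$, (A.10) gives
$$
\frac{\Pi_n^*(\hat\theta_n)}{\kappa p^{2/3}}=(m/N)^{2/3}U^*-(m/n)^{2/3}\frac{\Pi_n(\theta_F)}{\kappa p^{2/3}}+O_p\{p^{-1/2}(m/n)^{1/6}\}.\tag{A.11}
$$
If $m=o(n)$, then (A.8), (A.9) and Theorem 3.1(ii) imply
$$
\hat G_n^{-1}(1-\alpha)=\kappa p^{2/3}\{A_nM+p^{-1/2}\sigma_1z+o_p(p^{-1/2})\}.
$$
Since $A_n\to1$, this proves (iii). It also proves (ii) for $m=o(n)$, because $M\to9/8$ and $1-A_n\sim(m/n)^{2/3}$.

Along any subsequence with $m/n\to c>0$, we have $x=\infty$. By (A.11), in probability,
$$
\hat G_n^{-1}(1-\alpha)/\Pi_n(\theta_F)\to(1+c)^{2/3}-c^{2/3}<1.
$$
The coverage then tends to zero, as asserted. ∎

### A.7. Proofs of Corollaries 5.1 and 5.2

Halfspaces and slabs form classes of VC dimension $O(p)$, which gives (C1) in both cases [20].

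*Maximum score.* Let $\vartheta(s,s')$ be the angle between $(\xi_F+s,1)$ and $(\xi_F+s',1)$. It is the length of the segment from $s$ to $s'$ in the metric induced from the unit sphere. At $s=0$ this metric is the stated norm, and it varies in a Lipschitz manner with constants depending only on $c$. Hence, for $|s|,|s'|\le r\le1$,
$$
\vartheta(s,s')=|s-s'|\{1+O(r)\}.
$$
Globally, $\vartheta(s,s')\le C|s-s'|$ and $\vartheta(s,0)\ge C^{-1}\min(|s|,1)$.

Rotation invariance gives $P(g_s-g_{s'})^2=\vartheta(s,s')/\pi$. Put $Z_0=Z^\top(\xi_F,1)/c$. Then $-Pg_s$ is the integral of $|1-2F_U(-cZ_0)|$ over a double wedge of angle $\vartheta=\vartheta(s,0)$. This integral is nondecreasing in $\vartheta$ and does not depend on $p$. In polar coordinates it equals $cf_U(0)\vartheta^2/\sqrt{2\pi}+O(\vartheta^3)$. Conditions (C2) and (C3) follow.

*Modal regression.* Put $x=Z^\top s$ and $x'=Z^\top s'$. The function $x\mapsto F_U(x+\eta)-F_U(x-\eta)$ is nonincreasing in $|x|$, and exceeds its value at zero by $f_U'(\eta)x^2+O(|x|^3)$. Since $x\sim N(0,|s|^2)$, the conditions on $Pg_s$ follow.

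Given $Z$, the probability that $g_s\ne g_{s'}$ is at most $C|x-x'|$, and equals
$$
2f_U(\eta)|x-x'|+O\{|x-x'|(|x|+|x'|)\}.
$$
Take expectations, using $\mathbb E|x-x'|=(2/\pi)^{1/2}|s-s'|$ and Cauchy–Schwarz for the remainder. This gives the remaining parts of (C2) and (C3). ∎
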